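\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem*{AI1}{Assumption I1}
\newtheorem*{AI2}{Assumption I2}
\newtheorem*{AI3}{Assumption I3}
\newtheorem*{AI4}{Assumption I4}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Identification of Time-Varying Nonseparable Panel Data Models with Multivariate Unobservables and without Monotonicity}
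\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ishihara (2020) identifies a time-varying structural function without stayers, provided that it is increasing in a scalar unobservable.
This paper removes both restrictions: the outcome and the unobservable are $d$-dimensional, and the structural function is invertible but has no prescribed shape.
We show that the admissible dimension is determined by the strength $\sigma$ of a graph formed by the support of the regressors.
With two periods and a finite support, a smooth structural function is identified for generic distributions of the unobservable if $\sigma>d$, and is generically unidentified, even locally, if $\sigma<d$.
For example, when $d\geq 2$ and every transition of a $K$-valued regressor occurs, generic identification holds if and only if $K\geq 2d$.
When the support is the closure of a connected open set, generic identification holds in every dimension, even if the structural function is discontinuous in the unobservable.
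\end{abstract}

\section{Introduction}

We study identification in the panel data model
\begin{equation}
Y_{it}=g_t(X_{it},U_{it}),\qquad i=1,\dots,n,\quad t=1,\dots,T, \label{model}
\end{equation}
in which the outcome $Y_{it}\in\R^d$ and the regressor $X_{it}\in\R^{d_X}$ are observed and $U_{it}\in\R^d$ is not.
The functions $g_1,\dots,g_T$ are unrelated to one another.
The unobservable may depend on the history $\bX_i=(X_{i1},\dots,X_{iT})$, but its conditional distribution is the same in every period.
One example is the system $Y_{it}=m_t(X_{it})+A_t(X_{it})(\alpha_i+\epsilon_{it})$ with unknown nonsingular matrices $A_t(x)$.
Another is a system of Engel curves for $d$ goods in which every taste shock affects every demand.

Ishihara (2020, Theorem 1) shows that $g_t$ is identified when $d=1$, $g_t(x,\cdot)$ is strictly increasing, and regressor values can be reached from a reference value along chains of support points.
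No stayers are needed.
He describes the scalar and monotonicity assumptions as restrictive but crucial.
Indeed, each link of his chain relies on the uniqueness of the increasing map between two distributions on the line.
For $d\geq2$, infinitely many smooth invertible maps preserve a given smooth density, so the argument fails at the first link.

We show that the links, taken together, can identify what none of them identifies alone.
Regard each support point $(x_1,x_2)$ as an edge joining the unknown maps $g_1(x_1,\cdot)$ and $g_2(x_2,\cdot)$.
The support condition of Ishihara (2020) says that this graph is connected, or equivalently that its strength is at least one.
Theorem 1 shows that strength greater than $d$ identifies a smooth invertible structural function, for generic smooth conditional densities of $U_{it}$.
If the strength is at least $d+1$, then $g_t(x,\cdot)$ need only be measurable and one-to-one.
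Theorem 2 is the converse: strength less than $d$ generically leaves a continuum of observationally equivalent structures.
For continuous regressors with an open connected support, which is a leading case in Ishihara (2020), our support conditions hold for every $d$.

Other work on nonseparable panels gives up either the structural function or the generality of the unobservable.
Hoderlein and White (2012) and Chernozhukov et al.\ (2013, 2015) allow multivariate unobservables, but restrict time effects and point identify average or quantile effects for subpopulations.
Botosaru, Muris, and Pendakur (2023) allow time-varying monotone transformations of a scalar index.
Chen (2026) identifies counterfactual distributions using quasi-stayers, a common monotone trend, and copula restrictions.
Results for vector outcomes use multivariate notions of monotonicity; see Torous, Gunsilius, and Rigollet (2021), who extend Athey and Imbens (2006), and Gunsilius (2023) and Kono (2024) for instrumental variables.

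The idea that variation in distributions can replace a shape restriction appears in Shrestha and Fu (2024) and Botvinick-Greenhouse and Yang (2026).
The latter recover one diffeomorphism from its action on more than $2d+1$ generic densities.
Such results do not apply to a two-period panel, where the map between $g_1(x_1,\cdot)$ and $g_2(x_2,\cdot)$ is seen acting on only one distribution.
All the maps have to be recovered simultaneously.
Our counting condition is instead modeled on the rigidity theory of body--bar frameworks (Tay, 1984; Connelly, Jord\'an, and Whiteley, 2013), where the unknowns are finite-dimensional.
The proof of the converse follows the strategy of Gromov (1986, Section 2.3): invert an underdetermined linearization by a differential operator, and then apply a Nash--Moser theorem.
Our linearization is not generic among differential operators, so its inverse has to be constructed.

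Unlike the theorem of Ishihara (2020), our results require smooth densities and exclude a negligible set of them.
Some exclusion is unavoidable, as explained in Section 2.
We do not classify supports whose strength is exactly $d$, although we show that Theorem 1(a) cannot be extended to all of them.

Section 2 presents the identification result and Section 3 its converse.
Section 4 concludes.
The appendices treat longer panels and contain the proofs.

\section{Identification}

We omit the index $i$ and take $T=2$ until Appendix 1.
The supports of $X_t$ and $\bX$ are $\X_t$ and $\X_{12}$.
The unobservable takes values in an open set $\U\subset\R^d$.

\begin{AI1}
(i) For each $t$ and $x\in\X_t$, the map $g_t(x,\cdot):\U\to\R^d$ is Borel and one-to-one. For each $u$, $g_t(\cdot,u)$ is continuous on $\X_t$.
(ii) Each $g_t(x,\cdot)$ is $C^\infty$ with a nonsingular Jacobian matrix.
\end{AI1}

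Continuity in $x$ is automatic when $\X_t$ is finite. One of our results dispenses with part (ii).

\begin{AI2}
There is a given $\bar x\in\X_1$ at which $g_1(\bar x,\cdot)$ is the identity.
\end{AI2}

This normalization, also used by Ishihara (2020), fixes the labeling of the unobservable.

\begin{AI3}
Given $\bX=\bx$, both $U_1$ and $U_2$ have the same density $\rho_\bx$, which is positive on $\U$. The map $\bx\mapsto\rho_\bx$ is continuous from $\X_{12}$ to $L^1(\U)$.
\end{AI3}

This is conditional stationarity with a common support.
It leaves the serial dependence of $U_t$ unrestricted, and so permits fixed effects.
Continuity gives a meaning to conditioning on an individual support point.

To define genericity, fix any baseline family $\rho^0_\bx$ that satisfies Assumption I3 and is $C^\infty$ in $u$.
Let $\cH$ be the Fr\'echet space of $C^\infty$ functions on $\R^{2d_X}\times\R^d$ whose derivatives of every order, including order zero, are bounded.

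\begin{AI4}
For some $\eta\in\cH$, $\rho_\bx$ is proportional to $\exp\ell_\bx$, where $\ell_\bx(u)=\log\rho^0_\bx(u)+\eta(\bx,u)$.
\end{AI4}

Since the baseline is arbitrary, this only says that the true densities are smooth.
We never impose it on competing structures.
A closed set $\mathcal B\subset\cH$ is \emph{thin} if there is a finite-dimensional subspace $\cH_0$ such that $\{h\in\cH_0:\eta+h\in\mathcal B\}$ is Lebesgue null for every $\eta$.
A property holds for \emph{generic} $\eta$ if it holds outside a countable union of thin sets.
Thin sets are nowhere dense, so a generic property holds on a dense residual set.
It is also prevalent in the sense of Hunt, Sauer, and Yorke (1992).

Some densities must be excluded, whatever the support.
If $\rho_\bx=\rho$ for all $\bx$, we can replace $g_2(x,u)$ by $g_2(x,\gamma(u))$ for any diffeomorphism $\gamma$ that preserves $\rho$.
Thus it is the dependence between $U_t$ and $\bX$ that takes the place of monotonicity.

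We now describe the support condition.
Call a pair $a=(t,x)$ a \emph{cell}, and write $g_a=g_t(x,\cdot)$.
A history $e=(x_1,x_2)\in\X_{12}$ is an \emph{edge} joining the cells $(1,x_1)$ and $(2,x_2)$.
For a finite nonempty $E\subset\X_{12}$, let $V(E)$ be the set of its endpoints.
For a partition $\cP$ of $V(E)$ into $|\cP|$ blocks, let $c(\cP)$ count the edges of $E$ that join different blocks.
The \emph{strength} of $E$ (Cunningham, 1985) is
\begin{equation}
\sigma(E)=\min_{|\cP|\geq2}\frac{c(\cP)}{|\cP|-1}. \label{strength}
\end{equation}
By Tutte (1961) and Nash-Williams (1961), a graph has $s$ edge-disjoint spanning trees if and only if its strength is at least the integer $s$. Let
\[
\mathcal S^t_{>d}=\{x\in\X_t:\ (1,\bar x),(t,x)\in V(E)\text{ for some finite }E\subset\X_{12}\text{ with }\sigma(E)>d\},
\]
and define $\mathcal S^t_{\geq s}$ in the same way with $\sigma(E)\geq s$.
In this notation, the condition of Ishihara (2020) is $\X_t=\overline{\mathcal S^t_{\geq1}}$.

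To see why strength matters, let $\tilde g$ belong to an observationally equivalent structure, and put $\psi_a=g_a^{-1}\circ\tilde g_a$.
A change of variables, as in Matzkin (2008), gives
\begin{equation}
\ell_e(\psi_a(u))+J_a(u)=\ell_e(\psi_b(u))+J_b(u)\quad\text{for each edge $e$ joining $a$ and $b$}, \label{key}
\end{equation}
where $J_a=\log|\det D\psi_a|$ in the smooth case.
Identification means that the $\psi_a$ all coincide.
If they fall into groups according to a partition $\cP$, then (\ref{key}) imposes $c(\cP)$ differential equations on $d(|\cP|-1)$ unknown scalar functions.
Strength greater than $d$ makes each of these systems overdetermined.

\begin{Theorem}
Let Assumptions I1(i), I2, I3, and I4 hold.
\begin{itemize}
\item[(a)] Suppose that I1(ii) holds and $\X_t=\overline{\mathcal S^t_{>d}}$ for $t=1,2$. For generic $\eta$, $g_t(x,u)$ is identified for all $x\in\X_t$ and $u\in\U$ among structures satisfying I1--I3.
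\item[(b)] Suppose that $\X_t=\overline{\mathcal S^t_{\geq d+1}}$ for $t=1,2$. For generic $\eta$, $g_t(x,u)$ is identified for all $x\in\X_t$ and almost all $u\in\U$ among structures satisfying I1(i), I2, and I3.
\end{itemize}
In both cases, the exceptional set of $\eta$ does not depend on $g$.
\end{Theorem}

The identification is global, and uses only the two marginal distributions of $Y_t$ given $\bX$.
Once $g_t$ is known, so is $U_t$, and hence so is each individual's counterfactual outcome $g_t(x,U_t)$.

\begin{Corollary}
Suppose that $\X_{12}$ is the closure of a connected open set $O$, and that $(\bar x,x_2)\in O$ for some $x_2$. Then both support conditions of Theorem 1 hold for every $d$.
\end{Corollary}

The set $O$ may be far from the diagonal, so that there are neither stayers nor quasi-stayers.

\begin{Example}[discrete regressor]
Suppose that $X_t$ takes $K_t$ values and $\X_{12}=\X_1\times\X_2$.
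Lemma 3 gives $\sigma(\X_{12})=K_1K_2/(K_1+K_2-1)$.
Hence Theorem 1(a) applies when $K_1K_2>d(K_1+K_2-1)$.
\end{Example}

\begin{Example}[exponential family]
Here genericity can be replaced by a rank condition, in the spirit of Khemakhem et al.\ (2020).
Suppose that $\ell_e(u)=b_0(u)+\theta_e\cdot s(u)$ up to a constant, with $s:\U\to\R^p$ one-to-one.
A normal location family is the case $p=d$.
Equation (\ref{key}) becomes
\[
(1,\theta_e)\cdot(z_a-z_b)=0,\qquad z_a=\big(b_0(\psi_a)+J_a,\ s(\psi_a)\big).
\]
If this linear system, for $e\in E$, has rank $(p+1)(|V(E)|-1)$, then the $z_a$ coincide, and so do the $\psi_a$.
When $(1,\bar x)\in V(E)$, this identifies $g_a$ for $a\in V(E)$ in the sense of Theorem 1(b).
If $\sigma(E)\geq p+1$, the rank condition holds for almost every $(\theta_e)$.
Indeed, it holds when $p+1$ affinely independent values are assigned to $p+1$ edge-disjoint spanning trees, so some minor is a nonzero polynomial.
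\end{Example}

\section{Sharpness of the Support Condition}

A shortage of equations does not by itself imply that identification fails.
The system (\ref{key}) is nonlinear, and its solutions must be bijections of all of $\U$.
The next theorem constructs such solutions.

\begin{Theorem}
Let Assumptions I1--I4 hold, and suppose that $\X_{12}$ is finite with $\sigma(\X_{12})<d$.
For all $\eta$ outside one thin set, and for every $g$, there is a continuum of structures that satisfy I1--I3, have smooth densities and distinct structural functions, and generate the true joint distribution of $(Y_1,Y_2,\bX)$.
Their structural functions can be taken arbitrarily $C^\infty$-close to $g$, and equal to $g$ for $u$ outside an arbitrarily small ball.
\end{Theorem}

Thus $d$ is the threshold in the smooth model, and using the joint distribution of the outcomes does not lower it.

\begin{Corollary}
Let Assumptions I1--I4 hold with $d\geq2$. Suppose that $X_1$ and $X_2$ each take $K$ values and that all $K^2$ histories occur.
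Then $g$ is generically identified among structures satisfying I1--I3 if $K\geq2d$, and generically unidentified if $K<2d$.
\end{Corollary}

The strict inequality in Theorem 1(a) is also needed.

\begin{Proposition}
For each $d\geq2$, there is a finite support of strength $d$ on which, under Assumptions I1--I4, identification fails for a nonempty open set of $\eta$.
\end{Proposition}

\section{Conclusion}

Conditional stationarity generically identifies a time-varying invertible structural function without stayers, a scalar unobservable, or monotonicity.
The dimension of heterogeneity that a two-period panel can accommodate is governed by the strength of its support, and is unlimited for an open connected support.
We have left open the classification of supports of strength exactly $d$, the sharpness of $d+1$ in Theorem 1(b), and the converse for $T\geq3$.

\section*{Appendix 1: The case with $T\geq3$}

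A history $e$ now contains $T$ cells, and the functions in $\cH$ are defined on $\R^{Td_X}\times\R^d$.
Let $n_e$ be the number of blocks of $\cP$ that $e$ meets, and put $c(\cP)=\sum_{e\in E}(n_e-1)$ in (\ref{strength}).

\begin{Corollary}
With this definition, Theorem 1 holds for every $T\geq2$.
If each $X_t$ takes $K$ values and all $K^T$ histories occur, the strength is at least $K^{T-1}(T-1)/T$.
\end{Corollary}

Hence a binary regressor requires only $\log_2d+O(1)$ periods.

\section*{Appendix 2: Proofs}

For a Borel set $C\subset\R^d$, $|C|$ denotes its Lebesgue measure.

\begin{proof}[Proof of Theorem 1]
Choose a countable dense subset of $\mathcal S^t_{>d}$ in case (a), or of $\mathcal S^t_{\geq d+1}$ in case (b), and for each of its points a set $E$ as in the definition.
It suffices to prove, for each such $E$ and generic $\eta$, that the maps $\psi_a$, $a\in V(E)$, of Lemma 1 must agree almost everywhere.
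Since $\psi_{(1,\bar x)}=\id$, this gives $\tilde g_t(x,u)=g_t(x,u)$ for a dense set of $x$ and all $u$ outside one null set.
Continuity extends the equality to all $x$, and in case (a) to all $u$.

Suppose that the $\psi_a$ do not agree almost everywhere.
Then there are a partition $\cP$ with $k\geq2$ blocks and a set $C$ of positive measure on which $\psi_a(u)=\psi_b(u)$ exactly when $a$ and $b$ share a block.
In case (a) we take $C$ open, namely a small neighborhood of a point where the number of distinct values $\psi_a(u)$ is largest.
By (\ref{jac}), the $J_a$ also agree within blocks almost everywhere on $C$.
Write $(\psi_i,J_i)$ for the common value on block $i$.
Replace $C$, $\psi_i$, and $J_i$ by $\psi_1(C)$, $\psi_i\circ\psi_1^{-1}$, and $(J_i-J_1)\circ\psi_1^{-1}$.
This preserves (\ref{key}) and (\ref{jac}), and makes $\psi_1=\id$ and $J_1=0$.
On $C$, the points $\psi_1(u),\dots,\psi_k(u)$ are distinct, and we have the $c(\cP)$ equations
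\begin{equation}
\ell_e(\psi_i)-\ell_e(\psi_{i'})+J_i-J_{i'}=0\quad\text{for $e$ joining blocks $i\neq i'$}. \label{cross}
\end{equation}
There are finitely many partitions, so it is enough to rule this out for a fixed $\cP$.

Let $\cH_0$ consist of the polynomials in $(\bx,u)$ of degree at most $n_0$, multiplied by $\exp(-\|\bx\|^2-\|u\|^2)$.
Given $n$, Hermite interpolation provides an $n_0$ such that elements of $\cH_0$ have arbitrary derivatives up to order $n$ at any $2|E|$ distinct points.

\emph{Case (a).}
Let $z$ list the derivatives of $\psi_2,\dots,\psi_k$ at $u$ of orders $0,\dots,n+1$.
It ranges over the open set on which the $k$ values are distinct points of $\U$ and the first derivatives are nonsingular.
Let $F(u,z,\eta)$ list the derivatives of orders $0,\dots,n$ of the left sides of (\ref{cross}).
Then
\[
\dim z=d(k-1)\Big(1+\frac d{n+1}\Big)\binom{n+d}d,\qquad \dim F=c(\cP)\binom{n+d}d .
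\]
Since $c(\cP)>d(k-1)$, we can fix $n$ with $\dim F>\dim z$.
The affine map $h\mapsto F(u,z,\eta+h)$ on $\cH_0$ is onto.
Indeed, for each $e$ we can give $h(e,\cdot)$ zero derivatives at $\psi_{i'}(u)$ and arbitrary ones at $\psi_i(u)$, and composition with $\psi_i$ acts invertibly on Taylor polynomials.
By Lemma 2, for generic $\eta$ and almost every $u$, $F(u,\cdot,\eta)$ has no zero.
This contradicts (\ref{cross}) on the open set $C$.

\emph{Case (b).}
Keep exactly $m=(d+1)(k-1)$ of the equations (\ref{cross}), and write them as $\Phi(u,z,\eta)=0$ with $z=(\psi_i(u),J_i(u))_{i\geq2}\in\R^m$.
By Lemma 2, for generic $\eta$ and almost every $u$, $D_z\Phi$ is nonsingular at every zero.
By the implicit function theorem, the nonsingular zeros are covered by countably many graphs of smooth solutions defined on open sets.
Hence $(\psi_i,J_i)_i$ agrees with one smooth solution $(\hat\psi_i,\hat J_i)_i$ on a Borel set $C'$ of positive measure.
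Since $\hat\psi_i$ is one-to-one on $C'$, the area formula and (\ref{jac}) give
\begin{equation}
|\det D\hat\psi_i|=\exp\hat J_i\quad\text{almost everywhere on }C'. \label{area}
\end{equation}
The smooth solution satisfies the $m$ equations and their first derivatives.
Use (\ref{area}) to eliminate the values $\hat J_i(u)$ from these $m(d+1)$ equations.
For almost every $u\in C'$, the resulting system has the solution $(\hat\psi_i,D\hat\psi_i,D\hat J_i)_{i\geq2}(u)$, with each $D\hat\psi_i(u)$ nonsingular.
The number of unknowns is $(k-1)(d^2+2d)<m(d+1)$, and the system is onto in $h$ for the same reason as in case (a).
For generic $\eta$, this contradicts Lemma 2.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Any point of $O$ is joined to $(\bar x,x_2)$ by a finite chain of open product sets contained in $O$, consecutive members of which intersect.
Choose a point in each of these intersections.
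In each product set, take a $K\times K$ grid containing its two chosen points, where the two endpoints count as chosen.
By Lemma 3, the union of the grids has strength at least $K^2/(2K-1)$, and $K$ is arbitrarily large.
Finally, the $t$-th projection of $O$ is dense in $\X_t$.
\end{proof}

The proof of Theorem 2 needs some notation. Let $d\geq2$.
Call a loopless multigraph on $\{1,\dots,k\}$, $k\geq2$, \emph{tight} if it has $m=d(k-1)-1$ edges and every partition into $k'$ blocks, $2\leq k'<k$, is crossed by at least $d(k'-1)$ edges.
A tight multigraph is connected.
For each adjacent pair $\pi=(a,b)$, $a<b$, let $E_\pi$ be the set of edges joining $a$ and $b$, and put $q_\pi=d+1-|E_\pi|$.
Then $q_\pi\geq2$: this is immediate if $k=2$, and follows by merging $a$ and $b$ otherwise.
For a family $(v_a)$, write $v_\pi=v_a-v_b$, and $v_e=v_\pi$ for $e\in E_\pi$.

Attach a function $\ell_e$ to each edge, and put
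\[
\alpha_e=\nabla\ell_e,\qquad \dv_ew=\dv w+\alpha_e\cdot w,\qquad
\Lambda_\pi=\{w:(\alpha_e-\alpha_{e'})\cdot w=0\text{ for }e,e'\in E_\pi\}.
\]
For generic $\alpha$, $\Lambda_\pi$ has dimension $q_\pi$.
Fix a basis $Z_1,\dots,Z_{q_\pi}$ whose entries are rational functions of the differences $\alpha_e-\alpha_{e'}$, $e,e'\in E_\pi$.
Vector fields in $\Lambda_\pi$ are those that annihilate the functions $\ell_e-\ell_{e'}$, so they are closed under Lie brackets.
Write $(Z\wedge Z')^{ij}=Z^iZ'^j-Z'^iZ^j$.
Let $B_\pi$ denote a combination of the $Z_i\wedge Z_j$, identified with its coefficient functions, and define
\[
(\Div_\pi B_\pi)^j=\sum_i(\partial_i+\partial_i\ell_e)B_\pi^{ij}.
\]
This does not depend on the choice of $e\in E_\pi$.
For $e\in E_\pi$ and $Z,Z'\in\Lambda_\pi$, antisymmetry and the product rule give
\begin{gather}
\dv_e\Div_\pi B_\pi=0, \label{divdiv}\\
\Div_\pi(hZ\wedge Z')=h[Z,Z']+\dv_e(hZ)Z'-\dv_e(hZ')Z. \label{bracket}
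\end{gather}
In particular, $\Div_\pi B_\pi\in\Lambda_\pi$.
For vector fields $v=(v_a)$ with $v_1=0$, and $B=(B_\pi)$, define
\begin{equation}
\cT_\ell(v,B)=(v_\pi-\Div_\pi B_\pi)_\pi . \label{T}
\end{equation}
Lemma 5 shows that $\cT_\ell$ has a right inverse $R_\ell$ that is itself a differential operator.

\begin{proof}[Proof of Theorem 2]
It suffices to find diffeomorphisms $\psi_a$ of $\U$, with $\psi_{(1,\bar x)}=\id$, such that
\begin{equation}
\psi_a^*(e^{\ell_e}\dd u)=\psi_b^*(e^{\ell_e}\dd u)\quad\text{for each edge $e$ joining $a$ and $b$}. \label{goal}
\end{equation}
Then $\tilde g_a=g_a\circ\psi_a$ and $\tilde U_t=\psi_{(t,X_t)}^{-1}(U_t)$ satisfy I1--I3 and generate the same outcomes.
If $d=1$, the graph is disconnected.
We then take $\psi_a=\id$ on the component of $(1,\bar x)$, and one arbitrary compactly supported diffeomorphism elsewhere.
From now on, $d\geq2$.

\emph{Step 1: reduction to a tight multigraph.}
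Among the partitions with $c(\cP)<d(|\cP|-1)$, choose one with the smallest number $k$ of blocks.
Contract its blocks to vertices, with $(1,\bar x)$ in vertex $1$, and discard loops.
Add auxiliary edges until there are $d(k-1)-1$ edges.
By minimality, the result is tight.
A solution of (\ref{goal}) on this multigraph gives a solution on the original graph that is constant on blocks.

Let $Q_\ell$ and $R_\ell$ be as in Lemma 5.
There is a nonzero polynomial $\Delta$ in $u$ and finitely many derivatives of the $\ell_e$ with the following property.
Wherever $\Delta\neq0$, each $\Lambda_\pi$ has dimension $q_\pi$ and the chosen basis, the coefficients of $Q_\ell$ and $R_\ell$ are defined, and a fixed coefficient of the $v$-part of $Q_\ell$ is nonzero.
Choose $u_0\in\U$, and polynomials $\ell_e$ for the auxiliary edges, so that $\Delta$ at $u_0$ remains a nonzero polynomial in the other variables.
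By Hermite interpolation, the set of $\eta$ for which it vanishes is thin.
Fix any other $\eta$, and a small closed ball $\mathbb B\subset\U$ centered at $u_0$ on which $\Delta\neq0$.

\emph{Step 2: the nonlinear equation.}
Fix $\pi=(a,b)$ with $E_\pi=\{e_1,\dots,e_p\}$, and omit the index $\pi$ where possible. Put
\[
r=(\ell_{e_2}-\ell_{e_1},\dots,\ell_{e_p}-\ell_{e_1}),\qquad
\omega=\dd r^1\wedge\dots\wedge\dd r^{p-1},\qquad \mu=e^{\ell_{e_1}}\dd u,
\]
with $\omega=1$ if $p=1$.
After shrinking $\mathbb B$, we can complete $r$ to coordinates $(z^1,\dots,z^q,r)$ near $\mathbb B$.
Integrating the density of $\mu$ in $z^1$ gives a $(q-1)$-form $\beta$ with $\dd\beta\wedge\omega=\mu$.
A subscript $a$ on $r,\omega,\mu,\beta$ denotes the pullback by $\psi_a$.

The unknown is $f=((\psi_a-\id)_{a\geq2},(A_\pi)_\pi)$, where $A_\pi$ is a $(q_\pi-2)$-form and $\psi_1=\id$.
All components of $f$ lie in $C_0^\infty(\mathbb B)$, the space of smooth functions supported in $\mathbb B$.
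For $f$ near zero, each $\psi_a$ is a diffeomorphism of $\U$ that preserves $\mathbb B$. Define
\[
\Theta=(\beta_a-\beta_b-\dd A)\wedge\omega_b,\qquad
\cA_\pi(f)=(r_a-r_b,\ [\Theta])\in C_0^\infty(\mathbb B)^d,
\]
where $[\Theta]=((\dd z^i\wedge\Theta)/\dd u)_{i\leq q}$ for a $(d-1)$-form $\Theta$.
Since $\dd r_b^j\wedge\Theta=0$ and $(\dd z,\dd r_b)$ is a coframe, $\Theta$ is a linear function of $[\Theta]$, with coefficients smooth in $(u,\psi_b,D\psi_b)$.

Let $\cA=(\cA_\pi)_\pi$, so that $\cA(0)=0$.
If $\cA(f)=0$, then $r_a=r_b$ and $0=\dd\Theta=\mu_a-\mu_b$.
These two equalities give (\ref{goal}) for all edges in $E_\pi$.

\emph{Step 3: an approximate right inverse.}
For $f$ near zero and $e\in E_\pi$, define $\tilde\ell_e$ by $e^{\tilde\ell_e}\dd u=\psi_b^*(e^{\ell_e}\dd u)$.
Then $\Delta\neq0$ on $\mathbb B$ for $\tilde\ell$ as well.
In this step, $\Lambda_\pi$ and $\Div_\pi$ are computed from $\tilde\ell$, so vectors in $\Lambda_\pi$ annihilate $r_b$.
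Let $\iota$ and $\mathcal L$ denote interior product and Lie derivative, with $\iota_{Z\wedge Z'}=\iota_Z\iota_{Z'}$.
Given $(v,B)$, put $\zeta=\Div_\pi B_\pi$ and consider the variation $\delta f$ given by
\begin{equation}
\delta\psi_a=D\psi_a\,v_a,\qquad
\delta A=\iota_{v_b}\dd A+\iota_{v_\pi}\beta_a+\iota_{B_\pi}\dd\beta_b. \label{var}
\end{equation}
Any pullback by $\psi_a$ varies by its Lie derivative along $v_a$.
Cartan's formula therefore gives
\[
\delta\Theta=\mathcal L_{v_b}\Theta+(\iota_{v_\pi}\dd\beta_a-\dd\iota_{B_\pi}\dd\beta_b)\wedge\omega_b .
\]
By Cartan's formula and (\ref{bracket}), $\dd\iota_{B_\pi}\mu_b=\iota_\zeta\mu_b$.
Since vectors in $\Lambda_\pi$ annihilate $\omega_b$, it follows that
\[
(\dd\iota_{B_\pi}\dd\beta_b)\wedge\omega_b=\iota_\zeta\mu_b=(\iota_\zeta\dd\beta_a)\wedge\omega_b-\iota_\zeta\dd\Theta .
\]
Hence
\begin{align*}
\delta(r_a-r_b)&=\iota_{v_\pi-\zeta}\dd r_b+\iota_{v_a}\dd(r_a-r_b),\\
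\delta\Theta&=(\iota_{v_\pi-\zeta}\dd\beta_a)\wedge\omega_b+\mathcal L_{v_b}\Theta+\iota_\zeta\dd\Theta .
\end{align*}
Let $N_f$ act on the component $\pi$ by $w\mapsto(\iota_w\dd r_b,[(\iota_w\dd\beta_a)\wedge\omega_b])$.
We have shown that
\begin{equation}
D\cA(f)\,\delta f=N_f\,\cT_{\tilde\ell}(v,B)+\text{a term bilinear in $\cA(f)$ and $(v,B)$}. \label{lin}
\end{equation}
If $N_0w=0$, then $\iota_w\dd r=0$ and $[\iota_w\mu]=0$, so $\iota_w\dd z=0$ and $w=0$.
Thus $N_f$ is pointwise invertible for $f$ near zero.
Define $V(f)h$ by (\ref{var}) with $(v,B)=R_{\tilde\ell}N_f^{-1}h$. Then
\[
D\cA(f)V(f)h=h+\mathcal Q(f)\{\cA(f),h\},
\]
with $\mathcal Q(f)$ bilinear.
The maps $\cA$, $V$, and $\mathcal Q$ are smooth functions of $u$ and finitely many derivatives of their arguments, and their values are supported in $\mathbb B$.
Hence they are smooth tame maps on a neighborhood of $f=0$.

\emph{Step 4: nontrivial solutions.}
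By the choice of $\Delta$, there is $\varphi\in C_0^\infty(\mathbb B)$ such that $(v,B)=Q_\ell\varphi$ has $v\neq0$.
Let $f_1$ be the corresponding variation (\ref{var}) at $f=0$.
By (\ref{lin}), $D\cA(0)f_1=0$.
Let $\lambda(f)$ be the value of one coordinate of one $\psi_a-\id$ at one point, chosen so that $\lambda(f_1)\neq0$.
Put $\nu(f)=f_1-V(f)D\cA(f)f_1$. Then
\[
\nu(0)=f_1,\qquad D\cA(f)\nu(f)=-\mathcal Q(f)\{\cA(f),D\cA(f)f_1\}.
\]
Consequently, on any sufficiently small neighborhood of zero, the maps
\[
\hat\cA(f,\tau)=(\cA(f),\lambda(f)-\tau),\qquad
\hat V(f)(h,c)=V(f)h+\frac{c-\lambda(V(f)h)}{\lambda(\nu(f))}\,\nu(f)
\]
satisfy the hypotheses of Lemma 6.
For every small $\tau$, we obtain an $f$ in that neighborhood with $\cA(f)=0$ and $\lambda(f)=\tau$.
Different values of $\tau$ give different families $(\psi_a)$, and hence different structural functions.
\end{proof}

\begin{proof}[Proof of Corollary 2]
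The strength $K^2/(2K-1)$ is increasing in $K$, and exceeds $d$ at $K=2d$.
At $K=2d-1$, we have $K^2-d(2K-1)=1-d<0$.
Apply Theorems 1(a) and 2.
\end{proof}

\begin{proof}[Proof of Proposition 1]
To a $2d\times2d$ grid, add one value $x^*$ of $X_2$ that occurs in exactly $d$ histories $e_1,\dots,e_d$.
A partition with $k$ blocks is crossed by at least $d(k-2)+d$ edges if $(2,x^*)$ is alone in its block, and by at least $d(k-1)$ edges of the grid otherwise.
Separating $(2,x^*)$ from the rest gives equality, so the strength is $d$.

Define $r$, $\omega$, and $\mu$ from $e_1,\dots,e_d$ as in Step 2 above.
After a translation, $\U$ contains the closed ball $\mathbb B$ of radius $\epsilon$ about the origin. Let $u^*=(\epsilon/2,0,\dots,0)$.
The conditions $r(u^*)\notin r(\partial\mathbb B)$ and $\omega(u^*)\neq0$ define an open set of $\eta$.
This set is nonempty, because we can arrange that $r=(u_1^2+u_2^2,u_3,\dots,u_d)$ on $\mathbb B$.
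Choose a smooth $\varphi$ that equals one at $r(u^*)$ and vanishes near $r(\partial\mathbb B)$.
Define $w$ by $\iota_w\mu=\varphi(r)\omega$ on $\mathbb B$ and $w=0$ elsewhere.
The form $\varphi(r)\omega$ is closed and $\iota_w\dd r=0$, so the nontrivial flow of $w$ preserves $\rho_{e_1},\dots,\rho_{e_d}$.
Using this flow at $(2,x^*)$ and the identity at all other cells solves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Corollary 3]
A history that meets $n_e$ blocks contributes $n_e-1$ equations (\ref{cross}), comparing one of those blocks with each of the others.
The derivatives of $h(e,\cdot)$ at the $n_e$ distinct points can be assigned freely.
The proof of Theorem 1 therefore applies, with $T|E|$ interpolation points.

For the bound, let $W$ be the space of functions on cells that are constant on blocks and sum to zero, and let $P_W$ be the orthogonal projection onto it.
Let $P_e$ project onto the functions that are supported on the cells of $e$ and sum to zero.
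Then $n_e-1\geq\operatorname{rank}(P_eP_W)\geq\operatorname{tr}(P_eP_W)$.
If $w\in W$ has mean $m_t$ and variance $s_t^2$ over the cells of period $t$, then
\[
\sum_e\|P_ew\|^2=K^T\sum_t\Big(\frac{T-1}Ts_t^2+m_t^2\Big)\geq K^{T-1}\frac{T-1}T\|w\|^2 .
\]
Sum this over an orthonormal basis of $W$, which has $|\cP|-1$ elements.
\end{proof}

\section*{Appendix 3: Auxiliary Lemmas}

\begin{Lemma}
Let two observationally equivalent structures satisfy I1(i) and I3, and let $E\subset\X_{12}$ be finite.
For $a\in V(E)$, $\psi_a=g_a^{-1}\circ\tilde g_a$ is a Borel injection defined on a subset of $\U$ of full measure.
There are Borel functions $J_a$ such that (\ref{key}) holds almost everywhere and
\begin{equation}
|\psi_a(C)|=\int_C e^{J_a}\quad\text{for Borel subsets $C$ of the domain of $\psi_a$}. \label{jac}
\end{equation}
If both structures satisfy I1(ii), the domains are open, the $\psi_a$ are smooth, and (\ref{key}) holds throughout the common domain with $J_a=\log|\det D\psi_a|$.
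\end{Lemma}

\begin{proof}
In each structure, the law of $Y_t$ given $\bX=\bx$ is weakly continuous in $\bx$.
Hence the two laws agree at every support point.
Borel injections have Borel images and inverses (Kechris, 1995, Section 15.A).
If $a$ is a cell of $e$, it follows that $\psi_a$ is defined almost everywhere and carries $\tilde\rho_e$ to $\rho_e$.
Thus (\ref{jac}) holds with $J_a=\log\tilde\rho_e-\log\rho_e\circ\psi_a$.
The left side of (\ref{jac}) does not involve $e$, so $J_a$ does not depend on $e$, up to null sets.
Equating the expressions for $\log\tilde\rho_e$ at $a$ and $b$ gives (\ref{key}).
The last assertion follows from the inverse function theorem and continuity.
\end{proof}

\begin{Lemma}
Let $O\subset\U\times\R^n$ be open.
Let $F:O\times\cH\to\R^N$ be smooth in $(u,z)\in O$ and affine in $\eta$, with $F$ and $D_zF$ jointly continuous.
Suppose that, for one finite-dimensional $\cH_0$, the map $h\mapsto F(u,z,\eta+h)$ from $\cH_0$ to $\R^N$ is always onto.
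Then, for generic $\eta$ and almost every $u$, $D_zF$ has rank $N$ at every zero of $F(u,\cdot,\eta)$.
In particular, there is no such zero if $N>n$.
\end{Lemma}

\begin{proof}
Exhaust $O$ by increasing compact sets $O_i$.
Let $C_i(\eta)$ be the set of $u$ for which some $(u,z)\in O_i$ is a zero at which the rank is less than $N$.
By compactness, $\eta_j\to\eta$ implies $\limsup_jC_i(\eta_j)\subset C_i(\eta)$.
By the reverse Fatou lemma, $\mathcal B_i=\{\eta:|C_i(\eta)|\geq1/i\}$ is closed.
For fixed $u$ and $\eta$, the set $\{(z,h):F(u,z,\eta+h)=0\}$ is a manifold.
Sard's theorem, applied to its projection on $\cH_0$, shows that $u\notin C_i(\eta+h)$ for almost every $h$.
By Fubini's theorem, $\mathcal B_i$ is thin.
The conclusion holds outside $\bigcup_i\mathcal B_i$.
\end{proof}

\begin{Lemma}
(i) A $K_1\times K_2$ grid has strength $K_1K_2/(K_1+K_2-1)$.
(ii) If $V(E_1)$ meets $V(E_2)$, then $\sigma(E_1\cup E_2)\geq\min\{\sigma(E_1),\sigma(E_2)\}$.
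\end{Lemma}

\begin{proof}
(i) By symmetry, a uniformly random spanning tree contains each edge with probability $(K_1+K_2-1)/(K_1K_2)$.
Every spanning tree has at least $|\cP|-1$ crossing edges.
Taking expectations gives the lower bound, and the partition into singletons attains it.

(ii) Let $s$ be the minimum, and suppose that $k_1$ of the $k$ blocks of $\cP$ meet $V(E_1)$.
At least $s(k_1-1)$ edges of $E_1$ cross $\cP$.
After these $k_1$ blocks are merged, every block meets $V(E_2)$.
Hence at least $s(k-k_1)$ edges still cross, and none of them belongs to $E_1$.
\end{proof}

In the next two lemmas, we fix a tight multigraph.
For $\xi\in\R^d\setminus\{0\}$, let $\mathcal V_\xi$ be the space of families $(j_a,v_a)\in\R\times\xi^\perp$ with $(j_1,v_1)=0$.
It has dimension $d(k-1)=m+1$.
For $\alpha\in(\R^d)^m$, define
\[
M_\xi:\mathcal V_\xi\to\R^m,\qquad M_\xi(j,v)=(j_e+\alpha_e\cdot v_e)_e .
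\]
The following dimension count is of a kind familiar from the theory of parallel redrawings (Whiteley, 1996).

\begin{Lemma}
For $\alpha$ outside a proper algebraic set, $M_\xi$ is onto, and its kernel is spanned by a vector $(j,S)$ with every $S_\pi\neq0$.
If $d\geq3$, then $S_\pi$ and $S_{\pi'}$ are also linearly independent whenever $\pi\neq\pi'$.
\end{Lemma}

\begin{proof}
We complexify all spaces.
The vectors that violate the stated properties lie in the zero set of a nonconstant homogeneous polynomial on $\mathcal V_\xi$.
Let $\Sigma$ be the corresponding projective hypersurface, which has dimension $m-1$.
Divide $\Sigma$ into pieces according to the partition $\cP$ of the vertices by the value of $(j_a,v_a)$.
If $\cP$ has $k$ blocks, the piece has dimension less than $m=c(\cP)$.
If it has $k'<k$ blocks, then $k'\geq2$, and the piece has dimension at most $d(k'-1)-1<c(\cP)$.
For a given point of the piece, each crossing edge confines $\alpha_e$ to an affine hyperplane or to the empty set.
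Hence the pairs $([j,v],\alpha)$ with $[j,v]\in\Sigma$ and $M_\xi(j,v)=0$ form a set of dimension less than $dm$.
Its projection on $\alpha$ lies in a proper algebraic set.
For all other $\alpha$, the projectivized kernel misses $\Sigma$.
Since every projective line meets $\Sigma$, the kernel is one-dimensional, and $M_\xi$ is onto.
\end{proof}

Let $\K$ be the field of real rational functions of $u$ and the symbols $\partial^\gamma\ell_e$, $|\gamma|\geq1$, with the total derivatives $\partial_1,\dots,\partial_d$.
An \emph{operator} is a matrix of linear differential operators with coefficients in $\K$.
We regard (\ref{T}) as an operator $\cT$, and $\Lambda_\pi$ as a subspace of $\K^d$.
Identities between operators remain valid when smooth functions are substituted for the $\ell_e$, wherever the denominators are nonzero.

\begin{Lemma}
There are an operator $R$ with $\cT R=I$, and a one-column operator $Q$ with $\cT Q=0$ whose $v$-part $(Q_a)$ is nonzero.
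\end{Lemma}

\begin{proof}
\emph{Step 1: construction of $Q$.}
In this step only, restrict $B_\pi$ to combinations of $Z_1\wedge Z_i$, $2\leq i\leq q_\pi$.
If $\cT$ has $n$ rows, it then has $n+1$ columns, because $\sum_\pi(d-q_\pi+1)=m=d(k-1)-1$.
Scalar operators of order at most $N$ form a space of dimension $\binom{N+d}d$ over $\K$, acting by composition on the right.
The map $Q\mapsto\cT Q$ is linear for this action.
For large $N$, $(n+1)\binom{N+d}d>n\binom{N+1+d}d$, so there is $Q\neq0$ with $\cT Q=0$.
The principal symbol of the restricted $\Div_\pi$ sends $(b_i)$ to $\sum_{i\geq2}b_i\{(\xi\cdot Z_1)Z_i-(\xi\cdot Z_i)Z_1\}$.
This map is injective over $\K[\xi]$, so the $v$-part of $Q$ cannot vanish.

Let $\cR$ be the set of $w\in\K^n$ such that the multiplication operator $h\mapsto hw$ equals $\cT P$ for some operator $P$.
This is a subspace over $\K$, and we must show that $\cR=\K^n$.
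Let $\cR_\pi\subset\K^d$ consist of the vectors that belong to $\cR$ when placed in component $\pi$, with zeros elsewhere.
By (\ref{bracket}), $\cR_\pi\cap\Lambda_\pi$ is closed under Lie brackets.

\emph{Step 2: the coefficients of $Q_\pi=Q_a-Q_b$ belong to $\cR_\pi$.}
Let $(v,B)=Q\varphi$ with $\varphi\in\K$, so that $\cT(v,B)=0$ identically in $\ell$.
Replace $\ell_e$ by $\ell_e+\epsilon h$ for all $e\in E_\pi$, and differentiate at $\epsilon=0$.
The derivatives $\dot v$ and $\dot B$ are operators applied to $h$.
The chosen bases do not change, and the derivative of $\Div_\pi$ is
\[
B_\pi\mapsto\Big(\sum_i\partial_ih\,B_\pi^{ij}\Big)_j=\Div_\pi(hB_\pi)-h\Div_\pi B_\pi .
\]
Let $B'$ be $\dot B$ with $hB_\pi$ added in component $\pi$.
Since $\Div_\pi B_\pi=v_\pi$, we find that $\cT(\dot v,B')$ equals $-hv_\pi$ in component $\pi$ and zero elsewhere.
Thus $Q_\pi\varphi\in\cR_\pi$.
Write $Q_\pi=\sum_\gamma c_\gamma\partial^\gamma$.
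Taking $\varphi=u^\gamma$ and using induction on $|\gamma|$ gives $c_\gamma\in\cR_\pi$.

\emph{Step 3: two vectors in $\cR_\pi$ that depend only on $\alpha$.}
Let $N$ be the order of $(Q_a)$, and let $s(\xi)=(s_a(\xi))$ be its principal symbol.
By (\ref{divdiv}), $\dv_e\circ\,Q_\pi=0$ for $e\in E_\pi$.
The terms of order $N+1$ give $\xi\cdot s_\pi(\xi)=0$.
Since the multigraph is connected and $s_1=0$, we have $\xi\cdot s_a(\xi)=0$ for all $a$.
Thus $\dv\circ\,Q_a$ has order at most $N$. Let $j_a(\xi)$ be its symbol of order $N$.
The terms of order $N$ now give $M_\xi(j(\xi),s(\xi))=0$.

Fix a real $\xi\neq0$ with $s(\xi)\neq0$.
By Lemma 4 and Cramer's rule, the kernel of $M_\xi$ over $\K$ is spanned by a vector whose $v$-part $S$ is polynomial in $\alpha$.
Then $s(\xi)$ is a nonzero multiple of $S$, and Step 2 gives $S_\pi\in\cR_\pi$.
Also $S_\pi\in\Lambda_\pi$, because $\alpha_e\cdot S_\pi$ is the same for all $e\in E_\pi$.
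Next, fix a real $\xi'$ with $s(\xi')\neq0$ and $\xi'\cdot S_\pi\neq0$ for all $\pi$, and define $S'$ from $\xi'$ in the same way.
Since $S'_\pi\neq0$ and $\xi'\cdot S'_\pi=0$, the vectors $S_\pi$ and $S'_\pi$ are independent elements of $\cR_\pi\cap\Lambda_\pi$.

\emph{Step 4: $\Lambda_\pi\subset\cR_\pi$.}
If $q_\pi=2$, this follows from Step 3. Suppose that $q_\pi\geq3$, so that $d\geq3$.
Put $Z=S_\pi$, $Z'=S'_\pi$, $W_1=[Z,Z']$, and $W_{i+1}=[Z,W_i]$.
All these vectors belong to $\cR_\pi\cap\Lambda_\pi$. We show that they span $\Lambda_\pi$.

For each edge $e$, choose preimages of the $e$-th unit vector under $M_\xi$ and $M_{\xi'}$ that are rational in $\alpha$.
Let $y^e$ and $y'^e$ be the differences $v_\pi$ of these preimages.
Differentiating the equations that define $S$ and $S'$ with respect to $\alpha_e$, in a direction $\theta$, gives
\begin{equation}
\partial_{\alpha_e}Z[\theta]\equiv-(\theta\cdot S_e)\,y^e,\qquad
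\partial_{\alpha_e}Z'[\theta]\equiv-(\theta\cdot S'_e)\,y'^e, \label{dS}
\end{equation}
where $\equiv$ denotes equality modulo the span of $Z$ and $Z'$.

For $e\notin E_\pi$, we have $y'^e\in\Lambda_\pi$, and these vectors span $\Lambda_\pi$ together with $Z$ and $Z'$.
To see this, let $w\in\Lambda_\pi$ with $\xi'\cdot w=0$.
Choose $(j,v)$ in $\mathcal V_{\xi'}\otimes\K$ with $v_\pi=w$ and $j_\pi=-\alpha_e\cdot w$ for $e\in E_\pi$.
Then $M_{\xi'}(j,v)$ vanishes on $E_\pi$, so $w$ is a combination of $Z'$ and the $y'^e$, $e\notin E_\pi$.
The remaining direction is supplied by $Z$, since $\xi'\cdot Z\neq0$.

The vector $W_i$ is polynomial in the derivatives of $\ell$ of order at most $i+1$.
In $W_{i+1}$, the derivatives of highest order arise only from differentiating those of $W_i$ along $Z$.
By (\ref{dS}) and induction,
\begin{equation}
W_i\equiv\sum_e\Big\{D^{i+1}\ell_e(Z,\dots,Z,Z',S_e)\,y^e-D^{i+1}\ell_e(Z,\dots,Z,S'_e)\,y'^e\Big\}+\Gamma_i, \label{top}
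\end{equation}
where $\Gamma_i$ involves only derivatives of order at most $i$.
Let $e\notin E_\pi$. By Step 3 and Lemma 4, $Z$ is parallel to neither $Z'$ nor $S_e$.
Unique factorization in the symmetric algebra shows that the products $Z^{i-1}Z'S_e$ and $Z^iS'_e$ are linearly independent.
Hence the two coefficients belonging to $e$ in (\ref{top}) can be given arbitrary values by the choice of $D^{i+1}\ell_e$.

Now fix a generic real value of $\alpha$.
Whatever the derivatives of order at most $i$, those of order $i+1$ can be chosen to make $W_i$ any element of $\Lambda_\pi$ modulo $Z$ and $Z'$.
Choosing them successively, we make $Z,Z',W_1,\dots,W_{q_\pi-2}$ linearly independent.
These vectors are therefore independent over $\K$, and span $\Lambda_\pi$.

\emph{Step 5: conclusion.}
Given $w=(w_\pi)\in\K^n$, use Lemma 4 to solve $j_\pi+\alpha_e\cdot v_\pi=\alpha_e\cdot w_\pi$ over $\K$, for all $\pi$ and $e\in E_\pi$.
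Then $w_\pi-v_\pi\in\Lambda_\pi\subset\cR_\pi$.
Moreover, $(v_\pi)_\pi\in\cR$, because $\cT(hv,0)=(hv_\pi)_\pi$.
Hence $w\in\cR$. Applying this to the unit vectors gives the columns of $R$.
\end{proof}

The last lemma is the Nash--Moser implicit function theorem with quadratic error (Hamilton, 1982, Part III, Theorem 3.3.1), stated for a scalar parameter.
We use it with two facts from Part II, Sections 1.3 and 2.2, of the same paper.
Finite products of copies of $C_0^\infty(\mathbb B)$ and $\R$ are tame Fr\'echet spaces, and smooth nonlinear differential operators are smooth tame maps.

\begin{Lemma}[Hamilton]
Let $\mathcal F$ and $\mathcal G$ be tame Fr\'echet spaces, and let $\cA$ be a smooth tame map from an open neighborhood $O$ of $(0,0)\in\mathcal F\times\R$ to $\mathcal G$, with $\cA(0,0)=0$.
Suppose that there are smooth tame maps $V(f,\tau)h$, linear in $h$, and $\mathcal Q(f,\tau)\{h',h\}$, bilinear in $(h',h)$, such that
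\[
D_f\cA(f,\tau)V(f,\tau)h=h+\mathcal Q(f,\tau)\{\cA(f,\tau),h\}
\]
for all $(f,\tau)\in O$ and $h\in\mathcal G$.
Then, for every $\tau$ sufficiently close to zero, there is $f$ with $(f,\tau)\in O$ and $\cA(f,\tau)=0$.
\end{Lemma}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Athey, S., and G. W. Imbens (2006): ``Identification and Inference in Nonlinear Difference-in-Differences Models,'' \emph{Econometrica}, 74, 431--497.
\item Botosaru, I., C. Muris, and K. Pendakur (2023): ``Identification of Time-Varying Transformation Models with Fixed Effects, with an Application to Unobserved Heterogeneity in Resource Shares,'' \emph{Journal of Econometrics}, 232, 576--597.
\item Botvinick-Greenhouse, J., and Y. Yang (2026): ``On the Unique Recovery of Transport Maps and Vector Fields from Finite Measure-Valued Data,'' arXiv:2604.07671.
\item Chen, Z. (2026): ``Changes-in-Changes with a Continuous Treatment,'' arXiv:2612.32154.
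\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013): ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica}, 81, 535--580.
\item Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W. Newey (2015): ``Nonparametric Identification in Panels Using Quantiles,'' \emph{Journal of Econometrics}, 188, 378--392.
\item Connelly, R., T. Jord\'an, and W. Whiteley (2013): ``Generic Global Rigidity of Body--Bar Frameworks,'' \emph{Journal of Combinatorial Theory, Series B}, 103, 689--705.
\item Cunningham, W. H. (1985): ``Optimal Attack and Reinforcement of a Network,'' \emph{Journal of the ACM}, 32, 549--561.
\item Gromov, M. (1986): \emph{Partial Differential Relations}, Springer.
\item Gunsilius, F. (2023): ``A Condition for the Identification of Multivariate Models with Binary Instruments,'' \emph{Journal of Econometrics}, 235, 220--238.
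\item Hamilton, R. S. (1982): ``The Inverse Function Theorem of Nash and Moser,'' \emph{Bulletin of the American Mathematical Society}, 7, 65--222.
\item Hoderlein, S., and H. White (2012): ``Nonparametric Identification in Nonseparable Panel Data Models with Generalized Fixed Effects,'' \emph{Journal of Econometrics}, 168, 300--314.
\item Hunt, B. R., T. Sauer, and J. A. Yorke (1992): ``Prevalence: A Translation-Invariant `Almost Every' on Infinite-Dimensional Spaces,'' \emph{Bulletin of the American Mathematical Society}, 27, 217--238.
\item Ishihara, T. (2020): ``Identification and Estimation of Time-Varying Nonseparable Panel Data Models without Stayers,'' \emph{Journal of Econometrics}, 215, 184--208; arXiv:1712.09222.
\item Kechris, A. S. (1995): \emph{Classical Descriptive Set Theory}, Springer.
\item Khemakhem, I., D. Kingma, R. Monti, and A. Hyv\"arinen (2020): ``Variational Autoencoders and Nonlinear ICA: A Unifying Framework,'' \emph{Proceedings of AISTATS}.
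\item Kono, H. (2024): ``Identification and Estimation in a Nonseparable Instrumental Variable Model with Multivariate Outcomes,'' arXiv:2401.11422.
\item Matzkin, R. L. (2008): ``Identification in Nonparametric Simultaneous Equations Models,'' \emph{Econometrica}, 76, 945--978.
\item Nash-Williams, C. St. J. A. (1961): ``Edge-Disjoint Spanning Trees of Finite Graphs,'' \emph{Journal of the London Mathematical Society}, 36, 445--450.
\item Shrestha, S., and X. Fu (2024): ``Towards Identifiable Unsupervised Domain Translation: A Diversified Distribution Matching Approach,'' \emph{Proceedings of ICLR}.
\item Tay, T.-S. (1984): ``Rigidity of Multi-Graphs. I. Linking Rigid Bodies in $n$-Space,'' \emph{Journal of Combinatorial Theory, Series B}, 36, 95--112.
\item Torous, W., F. Gunsilius, and P. Rigollet (2021): ``An Optimal Transport Approach to Causal Inference,'' arXiv:2108.05858.
\item Tutte, W. T. (1961): ``On the Problem of Decomposing a Graph into $n$ Connected Factors,'' \emph{Journal of the London Mathematical Society}, 36, 221--230.
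\item Whiteley, W. (1996): ``Some Matroids from Discrete Applied Geometry,'' \emph{Contemporary Mathematics}, 197, 171--311.
\end{list}

\end{document}
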